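\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\phat}{\widehat{p}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\lhat}{\widehat{\lambda}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}

\title{Parallel Bayesian density estimation\\ when the subset posteriors do not overlap}
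\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many independent draws from each of $M$ subset posteriors are needed to reconstruct the full data posterior when the subsets disagree. With $k$ observations per subset the overlap can be exponentially small in $k$, and for merely smooth log-likelihoods every method needs exponentially many draws in the worst case. We prove that quasi-polynomially many draws suffice if the log-likelihoods are uniformly analytic near a compact convex parameter set. No overlap or log-concavity is required, and the dimension $d$ may grow polynomially with $k$. For strongly log-concave models that are analytic in a tube of half-width $w$, with interior subset modes within distance $\Delta$ of the full mode, the least number $n^*$ of draws giving a small total variation error $\eps$ satisfies
\[
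\log n^*\sim\frac{\log k\,\log(kM/\eps^2)}{2\log\coth(\pi\Delta/4w)},
\]
provided that $d$ and $\log(M/\eps)$ are $k^{o(1)}$. A quasi-polynomial cost is already unavoidable in one-parameter logistic regression.
\end{abstract}

\tableofcontents

\section{Introduction}

Bayesian analyses are increasingly run on data that are too large, or too sensitive, to be kept on one computer. Communication-free methods deal with this by splitting the data into $M$ subsets, sampling each subset posterior $p_m$ separately, and combining the draws at the end. The target is the full data posterior
\[
p(x)=\lambda^{-1}\prod_{m=1}^Mp_m(x),\qquad \lambda=\int\prod_{m=1}^Mp_m(x)\,dx,\qquad x\in\RR^d .
\]
Averaging the draws, as proposed by Scott et al.\ \cite{S16}, is exact for Gaussian subset posteriors. To treat other shapes, Neiswanger, Wang and Xing \cite{NWX14} multiply kernel density estimators of the $p_m$.

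Miroshnikov and Savelev \cite{MS16} derived the asymptotic expansion of the error of this product for $d=1$ and fixed densities $p_m\in C^3$. They also singled out its weak point. When the subset estimators place their mass on sets that hardly intersect, the estimated normalizing constant is close to zero, and its reciprocal may have no second moment. The overlap $\lambda$ limits later methods as well. Its reciprocal enters the error bounds for partition trees \cite{WGHD15} and for the recent Product Monte Carlo method of Carlotti, Liu and Yao \cite{CLY26}, who list poor overlap as a limitation. Gaussian process and fusion methods \cite{NS18,DPR23,PJR26} use evaluations of the densities or their derivatives, and therefore need more than the draws.

Poor overlap arises when the subsets come from different sites or periods and the model does not fit them all with the same parameter. Write $p_m\propto e^{-kf_m}$, where $k$ is the subset size. In a regular model the draws lie within about $k^{-1/2}$ of the subset mode $a_m$, while the full mode $a$ is at a distance $\Delta$ of order one. Then $\lambda$ is exponentially small in $k$, and exponentially many draws are needed before one of them lands where $p$ has its mass. Under smoothness hypotheses alone no method avoids this cost; see Proposition \ref{prop:smooth}.

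The present article shows that the exponential cost disappears for analytic likelihoods, and determines what replaces it. We keep the product form of \cite{NWX14,MS16} but estimate each factor by maximum likelihood over a class of analytic functions. The estimator has no bandwidth and is not told where $a$ is.

In Theorem \ref{thm:general} we assume only that the $f_m$ are holomorphic and bounded in a fixed complex neighborhood of a compact convex parameter set of bounded diameter. We prove that
\begin{equation}\label{intro1}
\log n\ge C\log(d+1)\,\log(k+d)\,\log(kM/\eps)
\end{equation}
draws per machine recover both $p$ and $\lambda$ with uniform relative error $O(\eps)$. The subset posteriors may be multimodal, degenerate and far apart. The true mean integrated squared error is controlled too, so that the surrogate functional of \cite{MS16} is not needed for this estimator.

We then turn to strongly convex $f_m$ with interior modes that are holomorphic in the tube $|\mathrm{Im}\,z|<w$. For $d=k^{o(1)}$ and in the range of $n$ and $M$ stated there, Theorems \ref{thm:upper} and \ref{thm:lower} give matching bounds for the total variation error, of the form
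\[
\min\Big\{1,\ \sqrt{\frac kM}\,\sum_{m=1}^M\Big(\tanh\frac{\pi|a_m-a|}{4w}\pm\delta\Big)_+^{\log n/\log k}\Big\}
\]
with $\delta>0$ arbitrarily small. The lower bound holds next to every configuration strictly inside the class, and it applies even to procedures that return a single point. For small $\eps$ and $\log(M/\eps)\le k^{o(1)}$, Theorem \ref{thm:main} deduces the optimal number of draws,
\begin{equation}\label{intro2}
\log n^*\sim\frac{\log k\,\log(kM/\eps^2)}{2\log\coth(\pi\Delta/4w)} .
\end{equation}
If $d\le k^{\beta}$ with $\beta<1$, the same formula holds up to a constant factor. Thus exponentially many draws are not needed, but polynomially many are not enough. The lower bound is not an artifact of a large function class: Theorem \ref{thm:logistic} proves the analogue of \eqref{intro2}, with its own sharp constant, for logistic regression with one parameter.

The two logarithms in \eqref{intro2} have a simple meaning. From $n$ draws one learns about $\log n/\log k$ Taylor coefficients of $f_m$ at $a_m$. After a conformal change of variable, each coefficient reduces the error at $a$ by the factor $\tanh(\pi\Delta/4w)$, and this error has to fall below $\eps/\sqrt{kM}$.

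The closest earlier work is that of Daskalakis, Kontonis, Tzamos and Zampetakis \cite{DKTZ21}, from whom we take the idea of extrapolating a density by maximum likelihood. They observe a density truncated to a set of volume $\alpha$, and assume that its logarithm has derivatives of at most exponential growth. Their one-dimensional sample bound already contains the product $\log(1/\alpha)\log(1/\eps)$ in its exponent. It is, however, exponential in the size of the log-density, which here is $k$, and their multivariate bound is exponential in $d^4/\alpha^2$. The conditioning of analytic continuation from noisy values is a classical subject; see \cite{DT19,T20}. Dimension-free estimates for analytic functions by restriction to lines appear in \cite{NSV03}. Our likelihood bound follows \cite{WS95}, and our lower bounds use Le Cam's two-point method.

The results concern the information contained in the draws. As in \cite{MS16}, the draws are independent. The constants defining the function class are taken as known. The estimator solves an infinite-dimensional convex problem whose computational cost we do not analyze. We do not know the sharp constant when $d$ is a power of $k$, or whether the dependence on $d$ in \eqref{intro1} is necessary.

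Section \ref{sec:hyp} fixes the hypotheses and defines the estimator. Section \ref{sec:general} treats general analytic models, and Section \ref{sec:sharp} contains the sharp bounds. Examples are given in Section \ref{sec:ex}. Three auxiliary lemmas are collected in the appendix.

\section{Notation and hypotheses}\label{sec:hyp}

We write $|\cdot|$ for the Euclidean norm on $\CC^d$ and for Lebesgue measure, $\BB(x,\tau)$ for the closed ball in $\RR^d$, and $\DD$ for the open unit disc. A density and its measure have the same symbol. Total variation distance and Kullback--Leibler divergence are denoted by $\TV$ and $\KL$. The positive numbers $D,w,B,\mu,\tau_0$ below are fixed. Constants $C,c>0$ may depend on them, but never on $k,M,n,d,\Theta$ or the $f_m$.

\begin{itemize}
\item[\textbf{(H1)}] The parameter set $\Theta\subset\BB(0,D)$ is compact and convex with nonempty interior, $k\ge1$ and $M\ge2$. For a real function $g$ let $p[g]=Z_g^{-1}e^{-kg}\mathbf 1_\Theta$, where $Z_g=\int_\Theta e^{-kg}$. The subset posteriors are $p_m=p[f_m]$, and
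\[
p^*=\prod_{m=1}^Mp_m,\qquad \lambda=\int p^*,\qquad p=p^*/\lambda .
\]
\item[\textbf{(H2)}] The only observations are independent draws $X_1^m,\dots,X_n^m\sim p_m$, $m=1,\dots,M$.
\item[\textbf{(H3)}] Each $f_m$ belongs to the class $\FF_0$ of functions $g$ that are holomorphic in $\Omega=\{z\in\CC^d:\dist(z,\Theta)<w\}$, are real on $\Theta$, and satisfy $|g(z)|\le Be^{|z|}$ in $\Omega$.
\end{itemize}
The sharp results need three further hypotheses.
\begin{itemize}
\item[\textbf{(H4)}] Each $f_m$ belongs to the class $\FF_1\subset\FF_0$ of functions $g$ that are holomorphic and satisfy $|g(z)|\le Be^{|z|}$ in the tube $\{z:|\mathrm{Im}\,z|<w\}$, and for which $\nabla^2g\succeq\mu I$ on $\Theta$.
\item[\textbf{(H5)}] The minimizers $a_m$ of $f_m$ and $a$ of $\sum_mf_m$ over $\Theta$ are at distance at least $\tau_0$ from $\partial\Theta$. We put
\[
\Delta_m=|a_m-a|,\qquad \rho(t)=\tanh\frac{\pi t}{4w},\qquad \rho_m=\rho(\Delta_m).
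\]
\item[\textbf{(H6)}] We let $k\to\infty$, with $n,M,d,\Theta$ and the $f_m$ depending on $k$, in such a way that
\[
\beta:=\limsup\frac{\log d}{\log k}<1,\qquad r:=\frac{\log n}{\log k}\to\infty,\qquad \log n\le k^{o(1)} .
\]
We put $\kappa=(1-\beta)/(1+\beta)^2$, so that $\kappa=1$ when $d=k^{o(1)}$.
\end{itemize}

Under (H6) we have $k=n^{o(1)}$, $r=k^{o(1)}$, and $\theta^r=n^{o(1)}$ for each fixed $\theta>0$. Every $g\in\FF_0$ is bounded in $\Omega$ by $B_0=Be^{D+w}$. Cauchy's estimate along complex lines gives, for $x\in\Theta$ and real unit vectors $v$,
\begin{equation}\label{cauchy}
|\partial_v^jg(x)|\le j!\,B_0w^{-j},\qquad\text{hence}\qquad |\nabla g(x)|\le L,\quad \|\nabla^2g(x)\|\le L
\end{equation}
for a constant $L$. The function $\rho$ maps the strip $|\mathrm{Im}\,t|<w$ conformally onto $\DD$.

\begin{remark}
In applications $-kf_m$ is the log-likelihood of subset $m$ plus a share of the log-prior. For fixed $d$, (H3) holds whenever the observations range over a compact set, the log-likelihood is jointly real-analytic in the parameter and the observation, and the log-prior is analytic. For logistic regression with a flat prior and covariates of norm at most one, the tube bound in (H4) holds in every dimension for each $w<\pi$. Strong convexity then follows, for fixed $d$, from a well-conditioned design.
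\end{remark}

\begin{definition}
Let $\FF\subset\FF_0$ be a convex class containing the $f_m$ that is compact under locally uniform convergence. Let $\fhat_m$ maximize $\sum_{i}\log p[g](X_i^m)$ over $g\in\FF$, and set
\[
\phat_m=p[\fhat_m],\qquad \phat^*=\prod_{m=1}^M\phat_m,\qquad \lhat=\int\phat^*,\qquad \phat=\phat^*/\lhat .
\]
\end{definition}

By Montel's theorem both $\FF_0$ and $\FF_1$ are admissible. The objective is continuous and, modulo constants, strictly concave in $g$. Hence $\phat_m$ exists, is unique and depends continuously on the draws. We measure its error by
\begin{equation}\label{Gdef}
G_m=\frac1k\log\frac{p_m}{\phat_m}=\fhat_m-f_m+\frac1k\log\frac{Z_{\fhat_m}}{Z_{f_m}} .
\end{equation}
The last term is a constant of modulus at most $2B_0$. So $G_m$ extends holomorphically to $\Omega$, where $|G_m|\le4B_0$.

\section{Analysis of the error for general analytic models}\label{sec:general}

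We first show that $G_m$ is small on a set of large $p_m$-probability. Such a set may have very small volume, but it meets some ray from any given point in a set of at least inverse polynomial length. Smallness can then be propagated along that ray.

\subsection{Preliminary estimates}

Let $q_0\in(0,1)$ be the constant of Lemma \ref{lem:poly}. We call $(S,q)$ an \emph{admissible pair} if either $(S,q)=(\Theta,q_0)$, or $S=\Theta\cap\BB(x_0,\tau)$ and $q=\tau/w$ for some $x_0\in\Theta$ and $0<\tau\le w/2$.

\begin{lemma}[\bf Hellinger error]\label{lem:hell}
Let (H1)--(H3) hold, let $(S,q)$ be admissible, let $R\ge1$ be an integer and let $t>0$. With probability at least $1-e^{-t}-n\,p_m(\Theta\setminus S)$,
\begin{equation}\label{hell}
\int\big(\sqrt{\phat_m}-\sqrt{p_m}\big)^2\le C\Big(kq^R+\frac{(d+1)^R\,(1+R\log(1/q))+t}{n}\Big).
\end{equation}
Moreover, if the left side is at most $\eta^2$ with $0<\eta\le1/4$, then
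\begin{equation}\label{goodset}
p_m\{x\in\Theta:|G_m(x)|\le8\eta\}\ge3/4 .
\end{equation}
\end{lemma}

\begin{proof}
For $g\in\FF$ the function $\log(|\Theta|\,p[g])$ is bounded on $\Theta$ by $2kB_0$. By Lemma \ref{lem:poly} it is, on $S$, within $\gamma=Ckq^R$ of a polynomial of degree less than $R$. These polynomials lie in a ball of radius $Ck$, for the supremum norm on $S$, in a space of dimension at most $(d+1)^R$. Cover this ball by balls of radius $\gamma$. We obtain $g_1,\dots,g_N\in\FF$, with
\[
\log N\le C(d+1)^R\,(1+R\log(1/q)),
\]
such that each $g\in\FF$ satisfies $\sup_S|\log(p[g]/p[g_j])|\le4\gamma$ for some $j$.

Put $I_j=\int_S\sqrt{p[g_j]\,p_m}$. Let $\mathcal E_j$ be the event that all $X_i^m$ lie in $S$ and $\prod_i(p[g_j]/p_m)(X_i^m)\ge e^{-4n\gamma}$. Markov's inequality, applied to the square root of the product, gives $\PP(\mathcal E_j)\le e^{2n\gamma}I_j^n$. Hence, outside an event of probability $e^{-t}$, the event $\mathcal E_j$ occurs only for indices with $I_j\ge\exp(-2\gamma-(t+\log N)/n)$.

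Suppose that all draws lie in $S$, and let $g_j$ approximate $\fhat_m$. The likelihood of $\fhat_m$ is at least that of $f_m$, so $\mathcal E_j$ occurs. Therefore
\[
\int\sqrt{\phat_m\,p_m}\ge e^{-2\gamma}I_j\ge1-4\gamma-\frac{t+\log N}{n},
\]
which is \eqref{hell}. For the last claim, Markov's inequality gives $|\sqrt{\phat_m/p_m}-1|\le2\eta$ with $p_m$-probability at least $3/4$. At such points $|\log(\phat_m/p_m)|\le8\eta$.
\end{proof}

\begin{lemma}[\bf choice of a ray]\label{lem:ray}
Let (H1) and (H3) hold, let $z\in\Theta$, and let $A\subset\Theta$ be compact with $p_m(A)\ge1/2$.
\begin{itemize}
\item[$(i)$] There is $y\in\Theta$ such that $|\{s\in[0,1]:z+s(y-z)\in A\}|\ge c/(k+d)$.
\item[$(ii)$] Suppose also that (H4) and (H5) hold and that $A\subset\BB(a_m,\tau)$, where $k^{-1/2}\le\tau\le\tau_0/2$. Then there is a unit vector $v$ such that $|\{t\ge0:z+tv\in A\}|\ge c/(k\tau)$.
\end{itemize}
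\end{lemma}

\begin{proof}
Write $X\sim p_m$ in polar coordinates about $z$, as $X=z+tv$. Given $v$, the density of $t$ is
\[
\omega(t)\propto t^{d-1}e^{-kf_m(z+tv)},\qquad 0\le t\le T_v ,
\]
where $T_v\le2D$ is the time at which the ray leaves $\Theta$. For some $v$ with $T_v>0$ the conditional probability of $A$ is at least $1/2$. Fix this $v$. It remains to bound the conditional density from above.

$(i)$ Take $y=z+T_vv$, and let $\omega_1$ be the density of $s=t/T_v$. We use \eqref{cauchy}. For $0\le u\le1/4$ we have $\omega_1(s+u)\ge e^{-Cku}\omega_1(s)$ if $s\le1/2$, because $s^{d-1}$ is nondecreasing. If $s\ge1/2$ we have $\omega_1(s-u)\ge e^{-C(k+d)u}\omega_1(s)$. Integration in $u$ gives $\omega_1\le C(k+d)$.

$(ii)$ Let $z+tv\in A$ and $0\le u\le1/(k\tau)$. Since $1/(k\tau)\le\tau$, the point $z+(t+u)v$ lies in $\BB(a_m,2\tau)\subset\Theta$. On this ball $|\nabla f_m|\le2L\tau$. Hence $\omega(t+u)\ge e^{-2L}\omega(t)$, and integration in $u$ gives $\omega(t)\le e^{2L}k\tau$.
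\end{proof}

\subsection{Uniform relative error and the normalizing constant}

\begin{theorem}\label{thm:general}
Let (H1)--(H3) hold, take $\FF=\FF_0$, and let $0<\eps\le1/2$. There is a constant $C_0=C_0(D,w,B)$ with the following property. If
\begin{equation}\label{ngeneral}
\log n\ge C_0\log(d+1)\,\log(k+d)\,\log(kM/\eps),
\end{equation}
then with probability at least $1-e^{-\sqrt n}$
\begin{equation}\label{relerr}
\max_m\,\sup_\Theta\Big|\log\frac{\phat_m}{p_m}\Big|\le\frac{\eps}{2M},\qquad
\Big|\log\frac{\lhat}{\lambda}\Big|\le\frac\eps2,\qquad
\sup_\Theta\Big|\log\frac{\phat}{p}\Big|\le\eps .
\end{equation}
Furthermore $\EXP(\lambda/\lhat-1)^2\le C\eps^2$ and $\EXP\int(\phat-p)^2\le C\eps^2\int p^2$.
\end{theorem}

\begin{proof}
Put
\[
J=\lceil C_1\log(kM/\eps)\rceil,\qquad \eta=(k+d)^{-C_2J},\qquad R=\lceil C_3\log(1/\eta)\rceil ,
\]
where the large constants $C_1,C_2$ are specified below. Apply Lemma \ref{lem:hell} with $S=\Theta$ and $t=2\sqrt n$. Since $k\le1/\eta$, the first term in \eqref{hell} is at most $\eta^2/2$ when $C_3$ is large. So is the second, provided that $\log n\ge CR\log(d+1)$, and this follows from \eqref{ngeneral} when $C_0$ is large. As $M\le e^{\sqrt n}$, the bound \eqref{goodset} holds for all $m$ with probability at least $1-e^{-\sqrt n}$. We work on this event.

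Fix $m$ and $z\in\Theta$. Apply Lemma \ref{lem:ray}$(i)$ to the set $A$ in \eqref{goodset}, and let $y$ be the resulting point. The function $s\mapsto G_m(z+s(y-z))$ is holomorphic and bounded by $4B_0$ in the $w/(2D)$-neighborhood of $[0,1]$. Let $\phi$ be the conformal map of this neighborhood onto $\DD$ from Lemma \ref{lem:poly}. It sends $0$ to $0$ and $[0,1]$ onto $[0,q_0]$, and $\phi'\ge c$ on $[0,1]$. The function
\[
\Phi(\zeta)=(4B_0)^{-1}\,G_m\big(z+\phi^{-1}(\zeta)(y-z)\big)
\]
is therefore bounded by $1$ in $\DD$, and by $C\eta$ on a compact subset of $[0,q_0]$ of length at least $c/(k+d)$. Lemma \ref{lem:disc} yields
\[
|G_m(z)|\le Cq_0^J+C\eta\,\big(C(k+d)\big)^J .
\]
Choose $C_2$ so that the second term is at most the first, and $C_1$ so that the sum is at most $\eps/(2kM)$. This proves the first bound in \eqref{relerr}. It implies $e^{-\eps/2}\le\phat^*/p^*\le e^{\eps/2}$ on $\Theta$, from which the other two follow.

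On the exceptional event we still have $|G_m|\le4B_0$, so that $\lambda/\lhat$ and $\phat/p$ are at most $e^{8B_0kM}$. For large $C_0$, condition \eqref{ngeneral} gives $e^{16B_0kM-\sqrt n}\le\eps^2$. The two moment bounds follow.
\end{proof}

\section{Asymptotic analysis of the optimal number of draws}\label{sec:sharp}

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
Let (H1), (H2) and (H4)--(H6) hold, and take $\FF=\FF_1$. For every $\delta>0$ and all large $k$, uniformly in $M$ and in the $f_m$,
\[
\EXP\,\TV(\phat,p)\le\sqrt{\frac kM}\,\sum_{m=1}^M(\rho_m+\delta)^{\kappa r}.
\]
\end{theorem}

\begin{proof}
Fix a small $\nu\in(0,\tau_0/2)$ with $\nu<1/2$. In this proof constants may depend on $\nu$ and $\beta$.

\emph{Step 1: the error near $a_m$.} Let $\tau_1=(\sqrt d+2\sqrt{\log n})/\sqrt{k\mu}$ and $S=\Theta\cap\BB(a_m,\tau_1)$. Lemma \ref{lem:lc} gives $p_m(\Theta\setminus S)\le2n^{-2}$. Apply Lemma \ref{lem:hell} with
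\[
q=\tau_1/w\le k^{-(1-\beta)/2+o(1)},\qquad R=\lfloor2r/(1+\beta)\rfloor,\qquad t=\log n .
\]
Both $q^R$ and $(d+1)^R/n$ are at most $n^{-(1-\beta)/(1+\beta)+o(1)}$, and the remaining factors are $n^{o(1)}$. Hence, on an event $\mathcal G_m$ of probability at least $1-3/n$, the bound \eqref{goodset} holds with
\[
\eta=n^{-b+o(1)},\qquad b=\frac{1-\beta}{2(1+\beta)}=\frac{\kappa(1+\beta)}2 .
\]

\emph{Step 2: continuation to $a$.} Let $\tau=2\sqrt{d/(k\mu)}+k^{-1/2}$. By Lemma \ref{lem:lc} and Markov's inequality, $p_m(\BB(a_m,\tau))\ge3/4$. On $\mathcal G_m$ the set $A=\{x\in\BB(a_m,\tau):|G_m(x)|\le8\eta\}$ therefore has $p_m(A)\ge1/2$.

Fix $z\in\BB(a,2\nu)$. Lemma \ref{lem:ray}$(ii)$ gives a unit vector $v$ for which $E_0=\{t\ge0:z+tv\in A\}$ has length at least $k^{-(1+\beta)/2-o(1)}$. For large $k$ we have $E_0\subset[0,\Delta_m+3\nu]$. By (H4) and \eqref{Gdef}, the function $G_m(z+tv)e^{-t^2}$ is holomorphic and bounded by a constant $C$ in the strip $|\mathrm{Im}\,t|<w$. Define $\Phi:\DD\to\overline\DD$ by
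\[
\Phi(\rho(t))=C^{-1}G_m(z+tv)\,e^{-t^2}.
\]
Apply Lemma \ref{lem:disc} with $E=\rho(E_0)$, whose length is at least $c|E_0|$, and with $J=\lfloor(1-\nu)\kappa r\rfloor$. The second term in that lemma is at most
\[
n^{-b+o(1)}\,k^{J((1+\beta)/2+o(1))}\le n^{-\nu b+o(1)} .
\]
The first term is at least $\rho(3\nu)^J=n^{o(1)}$, so it dominates. Thus, on $\mathcal G_m$,
\begin{equation}\label{xi}
\sup_{\BB(a,2\nu)}|G_m|\le\xi_m:=C\rho(\Delta_m+3\nu)^{(1-\nu)\kappa r}.
\end{equation}

\emph{Step 3: the gradient.} Let $x\in\BB(a,\nu)$, let $v$ be a unit vector, and put $j=\lceil1/\nu\rceil$. For $0<u\le\nu$, by \eqref{cauchy} and \eqref{xi}, the Taylor polynomial of degree $j-1$ of $t\mapsto G_m(x+tv)$ is bounded on $[-u,u]$ by $\xi_m+Cu^j$. Its derivative at $0$ is then at most $C(\xi_m+u^j)/u$, by equivalence of norms on polynomials of fixed degree. Since $\Delta_m\le2D$, we have $\xi_m\to0$ uniformly, and we may take $u=\xi_m^{1/j}$. This gives $|\nabla G_m|\le C\xi_m^{1-\nu}$ on $\BB(a,\nu)$.

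\emph{Step 4: the product.} The function $-\log\phat$ is $kM\mu$-strongly convex on $\Theta$, and $\nabla\log(p/\phat)=k\sum_m\nabla G_m$. Pinsker's inequality and Lemma \ref{lem:lc}$(i)$ give
\[
\TV(\phat,p)\le\sqrt{\tfrac12\KL(p\,\|\,\phat)}\le C\sqrt{\frac kM}\,\sum_{m=1}^M\|\nabla G_m\|_{L^2(p)} .
\]
We always have $|\nabla G_m|\le2L$ on $\Theta$. Also $p(\Theta\setminus\BB(a,\nu))\le2e^{-ck}\le n^{-2}$ for large $k$, by Lemma \ref{lem:lc}. Hence
\[
\EXP\|\nabla G_m\|_{L^2(p)}\le C\big(\xi_m^{1-\nu}+n^{-1}\big)\le C\rho(\Delta_m+3\nu)^{(1-\nu)^2\kappa r}.
\]
Choose $\nu$ so that $\rho(t+3\nu)^{(1-\nu)^2}\le\rho(t)+\delta/2$ for all $t\in[0,2D]$. As $r\to\infty$, the constant $C$ is absorbed when $\delta/2$ is replaced by $\delta$.
\end{proof}

\subsection{Lower bound}

A \emph{rule} is any randomized map from the draws to a point $Y\in\RR^d$. Its \emph{error} is the total variation distance between $p$ and the unconditional law of $Y$. An estimator $\check p$ of $p$ defines the rule $Y\sim\check p$, whose error is at most $\EXP\,\TV(\check p,p)$. Lower bounds for rules therefore apply to estimators.

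Consider two configurations, with full posteriors $p,\widetilde p$ and with joint laws $\mathbf P,\widetilde{\mathbf P}$ of the draws. By the triangle inequality, every rule has error at least
\begin{equation}\label{lecam}
\tfrac12\big(\TV(p,\widetilde p)-\TV(\mathbf P,\widetilde{\mathbf P})\big)
\end{equation}
at one of them. The next lemma bounds the first term.

\begin{lemma}[\bf separation]\label{lem:sep}
Let (H1), (H4) and (H5) hold. Put $\tau=2\sqrt{d/(kM\mu)}$, and suppose that $\tau+(kM)^{-1/2}\le\tau_0$. Let $\widetilde p\propto e^{-kV}p$ with $V\in C^1(\Theta)$. If $\partial_\ee V\ge s>0$ on $\BB(a,\tau)$ for some unit vector $\ee$, then
\[
\TV(p,\widetilde p)\ge c\min\big\{1,\,s\sqrt{k/M}\big\}.
\]
\end{lemma}

\begin{proof}
Let $X\sim p$. By Lemma \ref{lem:lc}, $X\in\BB(a,\tau)$ with probability at least $3/4$. Condition on the component of $X$ orthogonal to $\ee$, and let $\omega$ be the conditional density of $\langle X,\ee\rangle$. At points of $\BB(a,\tau)$ and for $0\le u\le(kM)^{-1/2}$, the Hessian bound in \eqref{cauchy} gives
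\[
\omega(t+u)+\omega(t-u)\ge2\sqrt{\omega(t+u)\,\omega(t-u)}\ge2e^{-L/2}\omega(t).
\]
Integrating in $u$ we find $\omega(t)\le C\sqrt{kM}$ at such points.

Let $W=\log(p/\widetilde p)$, which equals $kV$ up to a constant. On each chord of $\BB(a,\tau)$ parallel to $\ee$, the set $\{|W|\le y\}$ has length at most $2y/(ks)$. For $y=cs\sqrt{k/M}$ with $c$ small, it follows that $p(\BB(a,\tau)\cap\{|W|\le y\})\le1/4$. Hence $p\{|W|>y\}\ge1/2$. It remains to use $\TV(p,\widetilde p)=\frac12\int|1-e^{-W}|\,p$ and $|1-e^{-W}|\ge\frac12\min\{1,|W|\}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let (H1), (H2), (H5) and (H6) hold, with $\log M=o(\log n)$. Suppose that the $f_m$ satisfy (H4) with $B/2$ and $2\mu$ in place of $B$ and $\mu$. For every $\delta\in(0,1)$ and all large $k$ there are $\widetilde f_1,\dots,\widetilde f_M\in\FF_1$, whose subset and full modes lie within $\delta$ of the $a_m$ and of $a$, such that every rule has error at least
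\[
c_0\min\Big\{1,\ \sqrt{\frac kM}\,\sum_{m=1}^M(\rho_m-\delta)_+^{\,r}\Big\}
\]
at $(f_m)$ or at $(\widetilde f_m)$. The constant $c_0>0$ does not depend on $\delta$.
\end{theorem}

\begin{proof}
Let $\mathcal I=\{m:\rho_m>\delta\}$, which we may assume nonempty. Put $\nu=\delta/8$ and $J=\lceil(1+\nu)r\rceil$, and fix a unit vector $\ee$. Let $b_m$ be the mean of $p_m$. By Lemma \ref{lem:lc}, $|b_m-a_m|\le\sqrt{d/(k\mu)}\to0$. For $m\in\mathcal I$ define $v_m=(a-b_m)/|a-b_m|$ and
\begin{equation}\label{pert}
F_m(x)=J^{-3}\,\rho\big(\langle x-b_m,v_m\rangle\big)^J\,\sin\langle x-a,\ee\rangle .
\end{equation}
Set $F_m=0$ for $m\notin\mathcal I$, and let $\widetilde f_m=f_m+F_m$.

In the tube $|F_m|\le J^{-3}\cosh w$. On $\RR^d$ we have $|\nabla F_m|\le CJ^{-2}$ and $\|\nabla^2F_m\|\le CJ^{-1}$. So $\widetilde f_m\in\FF_1$ for large $k$, and by strong convexity all modes move by $O(J^{-2})$.

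We show first that the draws do not distinguish the two configurations. Since $|\rho(t)|\le C|t|$ for real $t$, we have $|\nabla F_m(x)|\le(C|\langle x-b_m,v_m\rangle|)^{J-1}$. Parts $(i)$ and $(ii)$ of Lemma \ref{lem:lc}, together with $J=k^{o(1)}$, give
\begin{equation}\label{klbound}
\KL(p_m\,\|\,\widetilde p_m)\le\frac{k}{2\mu}\int|\nabla F_m|^2p_m\le Ck\Big(\frac{CJ}{k}\Big)^{J-1}=n^{-1-\nu+o(1)} .
\end{equation}
There are $nM=n^{1+o(1)}$ independent draws. By Pinsker's inequality, $\TV(\mathbf P,\widetilde{\mathbf P})\le n^{-\nu/3}$ for large $k$.

We show next that the full posteriors differ. Let $\tau$ be as in Lemma \ref{lem:sep}; then $J\tau\to0$ by (H6). Let $x\in\BB(a,\tau)$ and $m\in\mathcal I$, and write $t=\langle x-b_m,v_m\rangle$. Uniformly in $x$ and $m$ we have $\rho(t)=\rho_m+o(1)\ge\delta/2$. Hence
\[
\partial_\ee F_m(x)=J^{-3}\rho(t)^J\Big(\cos\langle x-a,\ee\rangle+J\,\frac{\rho'(t)}{\rho(t)}\,\langle v_m,\ee\rangle\sin\langle x-a,\ee\rangle\Big)\ge\tfrac12J^{-3}\rho(t)^J .
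\]
For $0\le y\le1$ one has $y^{1+\nu}\ge y-\nu$. The right side is therefore at least $\frac14\delta J^{-3}(\rho_m-\delta/4)^r$, which exceeds $(\rho_m-\delta/2)^r$ for large $k$. Lemma \ref{lem:sep} with $V=\sum_mF_m$ gives
\[
\TV(p,\widetilde p)\ge c\min\Big\{1,\ \sqrt{\frac kM}\,\sum_{m\in\mathcal I}(\rho_m-\delta/2)^r\Big\}.
\]
The right side is at least $cM^{-1/2}(\delta/2)^r=n^{o(1)}$, so it eventually exceeds $2n^{-\nu/3}$. The theorem now follows from \eqref{lecam}.
\end{proof}

\subsection{Formula for the optimal number of draws}

Fix $\Delta>0$. Let $n^*$ be the least $n$ for which some estimator has expected total variation error at most $\eps$ at every configuration that satisfies (H4), (H5) and $\max_m\Delta_m\le\Delta$.

\begin{theorem}\label{thm:main}
Let (H1) and (H2) hold, with $\BB(0,\Delta+\tau_0)\subset\Theta$ and $B\ge4\mu(1+\Delta^2)$. Let $k\to\infty$ with $\beta=\limsup\log d/\log k<1$, $\ 0<\eps\le c_0/2$ and $\log(M/\eps)\le k^{o(1)}$. Put
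\[
\Lambda=\frac{\log k\,\log(kM/\eps^2)}{2\log\coth(\pi\Delta/4w)} .
\]
Then
\[
(1-o(1))\,\Lambda\le\log n^*\le\Big(\frac{(1+\beta)^2}{1-\beta}+o(1)\Big)\Lambda .
\]
In particular $\log n^*\sim\Lambda$ when $d=k^{o(1)}$. The upper bound is attained by $\phat$, which does not use the value of $\Delta$.
\end{theorem}

\begin{proof}
The number $\Lambda$ is chosen so that $\rho(\Delta)^{\Lambda/\log k}=\eps/\sqrt{kM}$. If $\log n$ is a fixed positive multiple of $\Lambda$, up to rounding, then (H6) holds and $\log M=o(\log n)$. Fix $\nu\in(0,1)$.

Take $n=\lceil e^{(1+\nu)\Lambda/\kappa}\rceil$, and choose $\delta$ with $(\rho(\Delta)+\delta)^{1+\nu}\le\rho(\Delta)$. Theorem \ref{thm:upper} bounds the error of $\phat$ by $\sqrt{kM}(\rho(\Delta)+\delta)^{\kappa r}\le\eps$.

Now take $n=\lfloor e^{(1-\nu)\Lambda}\rfloor$, and choose $\delta$ with $(\rho(\Delta-2\delta)-\delta)^{1-\nu}\ge\rho(\Delta)^{1-\nu/2}$. Let $f_m(x)=\mu|x-a_m|^2$. Place $\lfloor M/2\rfloor$ of the $a_m$ at each of the points $\pm(\Delta-2\delta)\ee$, and the remaining one, if any, at $0$. Then $a=0$. The holomorphic extension of $f_m$ is bounded by $\mu(|z|+\Delta)^2\le\frac12Be^{|z|}$, so Theorem \ref{thm:lower} applies. Both configurations in that theorem belong to the class defining $n^*$. At one of them the error is at least
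\[
c_0\min\Big\{1,\ \tfrac23\,\eps\,\big(\sqrt{kM}/\eps\big)^{\nu/2}\Big\}>\eps
\]
for large $k$. The same holds for every smaller $n$, because draws may be discarded.
\end{proof}

\begin{remark}
Since $\FF_1\subset\FF_0$, Theorem \ref{thm:main} shows that, for fixed $d$ and under its assumptions, the order $\log k\,\log(kM/\eps)$ in \eqref{ngeneral} cannot be improved.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Smooth subset posterior densities}

No amount of ordinary smoothness can replace analyticity.

\begin{proposition}\label{prop:smooth}
Let $d=1$, $M=2$ and $\Theta=[-2,2]$. There are $c>0$ and two pairs of strongly convex $C^\infty$ functions, independent of $k$, such that for large $k$ every rule using $n\le e^{ck}$ draws has error at least $c$ at one of the pairs.
\end{proposition}

\begin{proof}
Let $f_1=(x-1)^2$ and $f_2=\widetilde f_2=(x+1)^2$. Let $\widetilde f_1=f_1+\alpha x\chi(x)$, where $\chi\in C_c^\infty(-\frac12,\frac12)$ equals $1$ near $0$ and $\alpha>0$ is so small that $\widetilde f_1''\ge1$. Both $f_1$ and $\widetilde f_1$ have their minimum at $1$. By Lemma \ref{lem:lc}, $p_1$ and $\widetilde p_1$ give mass at most $2e^{-c_1k}$ to $[-\frac12,\frac12]$, for some $c_1>0$. They are proportional outside this interval, so $\TV(\mathbf P,\widetilde{\mathbf P})\le4ne^{-c_1k}$. Lemma \ref{lem:sep} with $s=\alpha$ gives $\TV(p,\widetilde p)\ge c$, and \eqref{lecam} completes the proof.
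\end{proof}

For the Gaussian pair $f_1,f_2$ above and $n\le e^{ck}$, with probability tending to one all draws lie within $1/4$ of their modes. The product of kernel estimators is then identically zero for every kernel supported in $[-1,1]$ and all bandwidths up to $1/2$.

\subsection{Logistic regression}

Let $d=1$, $M=2$ and $\Theta=[-3,3]$, with a flat prior. A subset consists of covariates $u_i\in[-1,1]$ and responses $y_i\in\{0,1\}$, $i=1,\dots,k$, and
\begin{equation}\label{logit}
f(x)=\frac1k\sum_{i=1}^k\big(\log(1+e^{u_ix})-y_iu_ix\big),\qquad \frac1k\sum_{i=1}^ku_i^2\ge\frac14 .
\end{equation}
These functions lie in $\FF_1$ for $w=3$ and suitable $B$ and $\mu$. They are in fact holomorphic and locally uniformly bounded in the slit plane $\mathcal S=\CC\setminus\{it:t\in\RR,\ |t|\ge\pi\}$. The map
\[
\psi(x)=\tanh\big(\tfrac12\arsinh(x/\pi)\big),\qquad \psi^{-1}(\zeta)=\frac{2\pi\zeta}{1-\zeta^2},
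\]
sends $\mathcal S$ conformally onto $\DD$. For $x>0$ we have $\log(1/\psi(x))=\arsinh(\pi/x)$.

\begin{theorem}\label{thm:logistic}
Fix $\Delta\in(0,1]$ and a sufficiently small $\eps>0$. Consider all pairs of subsets of the form \eqref{logit} with $a_1,a_2\in[0,2\Delta]$ and $|a-\Delta|\le1/\log k$. Let $n^*$ be the least number of draws for which some estimator has expected total variation error at most $\eps$ at all these pairs. Then, as $k\to\infty$,
\[
\log n^*\sim\Lambda_1:=\frac{(\log k)^2}{2\arsinh(\pi/\Delta)} .
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\FF\subset\FF_1$ be the closed convex hull of the functions \eqref{logit}, under locally uniform convergence in $\mathcal S$. We repeat the proof of Theorem \ref{thm:upper} with $\beta=0$, changing only the conformal map in Step 2. For $z\in\Theta$ let $\Psi_z=(\psi-\psi(z))/(1-\psi(z)\psi)$, and take
\[
\Phi(\zeta)=C^{-1}G_m\big(\Psi_z^{-1}((1-\nu)\zeta)\big),\qquad E=(1-\nu)^{-1}\Psi_z(A).
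\]
Local uniform boundedness gives $|\Phi|\le1$ for a suitable $C=C(\nu)$. For real $x$ we have $\Psi_z(x)=\tanh(\frac12\arsinh(x/\pi)-\frac12\arsinh(z/\pi))$. Concavity of $\arsinh$ on $[0,\infty)$ gives $|\Psi_\Delta|\le\psi(\Delta)$ on $[0,2\Delta]$. So for $z\in\BB(a,2\nu)$ and large $k$, the set $E$ lies within $\psi(\Delta)+O(\nu)$ of the origin, and $|E|\ge ck^{-1/2}$. The remaining steps are unchanged and give $\EXP\,\TV(\phat,p)\le\sqrt{2k}\,(\psi(\Delta)+\delta)^r$ for every $\delta>0$. This tends to zero if $\log n$ is a fixed multiple of $\Lambda_1$ greater than one and $\delta$ is small.

\emph{Lower bound.} Fix $\nu\in(0,1)$ and let $\log n\le(1-\nu)\Lambda_1$. Choose an even $J$ with $2J\sim(1-\nu/2)\Lambda_1/\log k$, and put $k'=2J\lfloor k/(2J)\rfloor$. For $\alpha\in\{0,\pi\}$ let $\vartheta_j=(2\pi j+\alpha)/J$, $j=1,\dots,J$. The first subset has $k'/(2J)$ successes and as many failures at each covariate $\cos(\vartheta_j/2)$. Its other $k-k'$ covariates are zero. Its mean squared covariate is $k'/(2k)$, and
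\[
f_1^\alpha(x)=\log2+\frac{k'}{kJ}\sum_{j=1}^J\log\cosh\Big(\frac x2\cos\frac{\vartheta_j}2\Big).
\]
This function is even, so $a_1=0$ and $p_1$ has mean zero.

With $q_l=\psi(x/l)^2$, the product formula for $\cosh$ reads
\[
\cosh\Big(\frac x2\cos\frac\vartheta2\Big)=\prod_{l=1,3,5,\dots}\Big(1+\frac{x^2\cos^2(\vartheta/2)}{\pi^2l^2}\Big)=\prod_{l=1,3,5,\dots}\frac{|1+q_le^{i\vartheta}|^2}{(1-q_l)^2}.
\]
Since $J$ is even, $\prod_j(1+q_le^{i\vartheta_j})=1-q_l^Je^{i\alpha}$. Therefore
\[
V(x):=f_1^\pi(x)-f_1^0(x)=\frac{4k'}{kJ}\sum_{l=1,3,5,\dots}\artanh\big(\psi(x/l)^{2J}\big).
\]
On $\Theta$ we have $|\psi(x)|\le|x|/(2\pi)<1/2$ and $c\le\psi'\le1/(2\pi)$. Consequently
\begin{equation}\label{Vprime}
|V'(x)|\le C\Big(\frac{|x|}{2\pi}\Big)^{2J-1}\quad\text{on }\Theta,\qquad V'(x)\ge c\,\psi(x)^{2J-1}\quad\text{on }(0,3].
\end{equation}

The second subset is the same for both values of $\alpha$. All its covariates equal $1$. Its number of successes is the integer nearest to $k(\sigma(\Delta)+(f_1^0)'(\Delta))$, where $\sigma(x)=1/(1+e^{-x})$. We have
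\[
0\le(f_1^0)'(\Delta)\le\Delta/8<\Delta\,(\sigma(2)-\sigma(1))\le\sigma(2\Delta)-\sigma(\Delta),
\]
so $a_2\in[0,2\Delta]$ for large $k$. The full mode is $\Delta+O(1/k)$ for $\alpha=0$. By \eqref{Vprime} it is $\Delta+O(k^{-c})$ for $\alpha=\pi$, with $c$ depending on $\Delta$. Both pairs thus belong to the class.

As in \eqref{klbound}, the first bound in \eqref{Vprime} gives
\[
\KL\big(p[f_1^0]\,\|\,p[f_1^\pi]\big)\le Ck\,(CJ/k)^{2J-1}=e^{-(1-\nu/2+o(1))\Lambda_1}=o(1/n).
\]
Hence $\TV(\mathbf P,\widetilde{\mathbf P})\to0$. By the second bound, Lemma \ref{lem:sep} applies with
\[
s=c\,(\psi(\Delta)-o(1))^{2J-1}=k^{-1/2+\nu/4+o(1)} ,
\]
so the two full posteriors are at distance at least $c$. Now use \eqref{lecam}.
\end{proof}

\subsection{Tempered subset posterior densities}

The quasi-polynomial cost is caused by the concentration of the subset posteriors. Suppose that (H1) and (H3) hold, but that the machines may draw from the flattened densities $p[f_m]^{1/k}$, normalized. Apply Theorem \ref{thm:general} with $k$ replaced by $1$ and $\eps$ by $\eps/k$, and raise the resulting estimators to the power $k$. For fixed $d$, the normalized product has $\sup_\Theta|\log(\phat/p)|\le\eps$ with high probability after $(kM/\eps)^{C(d)}$ draws. By Theorem \ref{thm:main}, no polynomial number of draws from the subset posteriors themselves can guarantee this.

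\section{Appendix}

\subsection{Strongly log-concave densities}

\begin{lemma}\label{lem:lc}
Let $U\in C^2(\Theta)$ satisfy $\nabla^2U\succeq\alpha I$ with $\alpha>0$. Let $x_0$ minimize $U$ over $\Theta$, and let $X$ have density $\omega\propto e^{-U}\mathbf 1_\Theta$.
\begin{itemize}
\item[$(i)$] For every positive $C^1$ density $\omega_1$ on $\Theta$, $\ \KL(\omega_1\|\,\omega)\le(2\alpha)^{-1}\int|\nabla\log(\omega_1/\omega)|^2\omega_1$.
\item[$(ii)$] If $g$ is $1$-Lipschitz and $Z=g(X)-\EXP g(X)$, then $\PP(|Z|>t)\le2e^{-\alpha t^2/2}$, and $\EXP Z^{2j}\le2(2j/\alpha)^j$ for integers $j\ge1$.
\item[$(iii)$] $\EXP|X-x_0|^2\le d/\alpha$, and $\PP(|X-x_0|>\sqrt{d/\alpha}+t)\le2e^{-\alpha t^2/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part $(i)$ is the logarithmic Sobolev inequality for strongly log-concave measures on convex sets \cite{BL00}. The tail bound in $(ii)$ follows by Herbst's argument \cite[Chapter 5]{L01}, and the moment bound by integration. For $(iii)$, the field $(x-x_0)e^{-U}$ has nonnegative flux through $\partial\Theta$. So $\EXP\langle\nabla U(X),X-x_0\rangle\le d$ by the divergence theorem. Strong convexity gives $\langle\nabla U(x),x-x_0\rangle\ge\alpha|x-x_0|^2$, which proves the first claim. The second follows from $(ii)$.
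\end{proof}

\subsection{Approximation and continuation of analytic functions}

For $\gamma>0$ let $\phi_\gamma$ be the conformal map of $\{s\in\CC:\dist(s,[0,1])<\gamma\}$ onto $\DD$ with $\phi_\gamma(0)=0$ and $\phi_\gamma'(0)>0$. By symmetry it is real and increasing on $[0,1]$.

\begin{lemma}[\bf polynomial approximation]\label{lem:poly}
Let $q_0=\phi_{w/(2D)}(1)$, and let $(S,q)$ be an admissible pair. For every $g\in\FF_0$ and every integer $R\ge1$ there is a real polynomial $Q$ of degree less than $R$ with $\sup_S|g-Q|\le Cq^R$.
\end{lemma}

\begin{proof}
In both cases $S=\Theta\cap\BB(x_0,\tau)$ with $x_0\in\Theta$; for $S=\Theta$ take $\tau=2D$. Let $\phi=\phi_{w/\tau}$. Then $\phi(1)\le q$. This is the definition of $q_0$ in the first case. In the second it follows from Schwarz's lemma, since the domain of $\phi$ contains the disc of radius $w/\tau$ about $0$.

For $x\in S$ the function $g_x(s)=g(x_0+s(x-x_0))$ is holomorphic and bounded by $B_0$ in the domain of $\phi$. Thus $g_x(\phi^{-1}(\zeta))=\sum_{j\ge0}c_j(x)\zeta^j$ with $|c_j(x)|\le B_0$. By the chain rule, $c_j(x)$ is a real linear combination of $g_x(0),\dots,g_x^{(j)}(0)$ whose coefficients do not depend on $x$. It is therefore a polynomial in $x$ of degree at most $j$. The polynomial $Q=\sum_{j<R}\phi(1)^jc_j$ has error at most $B_0q^R/(1-q)$, and $q\le\max\{q_0,1/2\}$.
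\end{proof}

\begin{lemma}[\bf propagation of smallness]\label{lem:disc}
Let $\Phi$ be holomorphic in $\DD$ with $|\Phi|\le1$. Suppose that $|\Phi|\le\eta$ on a compact set $E\subset[-\varrho,\varrho]$ of length at least $\ell>0$, where $\varrho<1$. Then for every integer $J\ge1$
\[
|\Phi(0)|\le\varrho^J+2\eta\,(11/\ell)^J .
\]
\end{lemma}

\begin{proof}
For $j=1,\dots,J$ let $\zeta_j$ be the least $\zeta$ with $|E\cap(-1,\zeta]|=j\ell/J$. Then $\zeta_j\in E$ and $|\zeta_i-\zeta_j|\ge|i-j|\,\ell/J$. Put
\[
\Pi_j(\zeta)=\prod_{i\ne j}\frac{\zeta-\zeta_i}{1-\zeta_i\zeta},\qquad P(\zeta)=\sum_{j=1}^J\Phi(\zeta_j)\,\frac{\Pi_j(\zeta)}{\Pi_j(\zeta_j)} .
\]
We have $|\Pi_j|\le1$ in $\DD$ and $|\Pi_j(\zeta_j)|\ge(\ell/2J)^{J-1}(j-1)!\,(J-j)!$. Since $J^{J-1}/(J-1)!\le e^{J-1}$,
\[
\sup_\DD|P|\le\eta\,\frac{(4J/\ell)^{J-1}}{(J-1)!}\le\eta\,(4e/\ell)^{J-1}\le\eta\,(11/\ell)^J .
\]
The function $\Phi-P$ vanishes at $\zeta_1,\dots,\zeta_J$. Dividing it by the Blaschke product with these zeros and using the maximum principle, we obtain $|\Phi(0)-P(0)|\le(1+\sup_\DD|P|)\,\varrho^J$. The claim follows.
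\end{proof}

\end{document}
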